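\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal Complexity of Stochastic Gradient Methods with Reused Mini-Batches for Nonconvex Finite-Sum Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the dimension-free worst-case number of mini-batch gradients needed to find an $\epsilon$-stationary point of an $L$-smooth nonconvex sum of $N=rN_b$ terms with initial gap $\Delta$. The method observes batch averages only, and it may use at most $Kr$ different mini-batches of size at most $N_b$, for example $K$ partitions of the data. Let $K_*=\min\{K,N_b\}$. If single gradients have variance at most $\sigma^2$ and $L\Delta/\epsilon^2$ exceeds a constant multiple of $K_*r$, the complexity is of order $L\Delta\epsilon^{-2}\min\{r,1+\sigma^2/(K_*\epsilon^2)\}$. In this regime a batch from one fixed random partition is worth a single sample. If the terms are mean-square smooth, $Kr\ge\sqrt N$, and $L\Delta/\epsilon^2$ exceeds a threshold depending on $N$, the complexity is of order $L\Delta\epsilon^{-2}(1+\sqrt{r/K_*})$. The lower bounds cover all randomized methods and require very high dimension. Linear equality constraints with exact projections are allowed.
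\end{abstract}

\section{Introduction}\label{sec:intro}
This paper deals with the problem
\begin{equation}\label{problem}
\min_{x\in S} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad S=\{x\in\R^n\;|\;Ax=b\},
\end{equation}
where the $f_i$ are smooth and possibly nonconvex, and $A\in\R^{m\times n}$ has full row rank. The unconstrained case $m=0$ is included. With $\pi_S$ the orthogonal projection onto $S$ and $d(x)=\pi_S(x-\nabla f(x))-x$, the goal is a point with $\|d(x)\|\le\epsilon$.

A common way to form stochastic gradients is to split the indices into $r$ mini-batches of size $N_b=N/r$ and to sample one batch per iteration. Krklec Jerinki\'c, Morini and Yousefi \cite{KMY} build a projected method for \eqref{problem} on this scheme. Their theory lets the partition stay fixed or change, and sees this choice only through a bound on the conditional variance. In each of their experimental runs, one random partition is drawn and then kept.

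Suppose that a single gradient $\nabla f_i$ has variance $\sigma^2$. A freshly drawn batch then has variance at most $\sigma^2/N_b$. On average, the same holds for a batch of a random partition at any point chosen independently of that partition. The iterates are not such points, and the only bound valid everywhere is $\sigma^2$. We ask whether this loss is real, whether some other method avoids it, and how many partitions are needed to remove it.

We answer these questions in the dimension-free worst case. Consider all randomized methods that observe batch averages and use at most $Kr$ different batches of size at most $N_b$. The batches may be chosen at random and adaptively. Let $L$ be the Lipschitz constant of $\nabla f$, let $\Delta$ bound the initial gap, and set
\[
K_*=\min\{K,N_b\}.
\]
Under bounded variance, and once $L\Delta/\epsilon^2$ exceeds a constant multiple of $K_*r$, the optimal number of batch gradients is (Theorem~\ref{th:var})
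\begin{equation}\label{main1}
\Theta\Big(\frac{L\Delta}{\epsilon^2}\,\min\Big\{r,\;1+\frac{\sigma^2}{K_*\epsilon^2}\Big\}\Big).
\end{equation}
The variance is thus divided by the number of partitions, until this number reaches the batch size. For one partition, $N_b$ does not appear at all. The condition on $\epsilon$ cannot in general be weakened by more than a constant factor.

The same law governs variance reduction. Suppose that the terms are mean-square $L$-smooth, that $Kr\ge\sqrt N$ (which is automatic for $N_b\le\sqrt N$), and that $L\Delta/\epsilon^2$ exceeds a threshold depending on $N$. Then the optimal number of batch gradients is (Theorem~\ref{th:ms})
\begin{equation}\label{main2}
\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\sqrt{r/K_*}\Big)\Big).
\end{equation}
For $N_b\le\sqrt N$, a fixed partition therefore multiplies the optimal count $\sqrt N L\Delta/\epsilon^2$ of component gradients by $\sqrt{N_b}$.

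The difficulty in the lower bounds is that the objective is fixed before the batches are drawn. We construct objectives that \emph{learn} the batches. Every direction of progress that a method obtains cheaply carries a small tag, which reveals a new vector in the span of its batches. The method can neither remove nor forge these tags. The objective reads them from the query point and redistributes its gradient among the $f_i$, so that the batches already revealed lose their advantage.

Our results have the following limitations. The hard problems have a finite dimension that is at least exponential in $N$, and we do not estimate it. In \eqref{main1}, as in \cite{KMY}, only $f$ has a prescribed smoothness constant. In \eqref{main2} the threshold is not explicit.

\textbf{Outline of the paper.} \S\ref{sec:method} describes the model and a method that attains both bounds. \S\ref{sec:analysis} contains the proofs, \S\ref{sec:related} discusses earlier work, and \S\ref{sec:con} concludes.

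\textbf{Notations.} Norms of vectors are Euclidean and norms of matrices are spectral. $P_X$ is the orthogonal projector onto a subspace $X$, $\one$ is the all-ones vector, and $e_i$ is a coordinate vector. The norm $\|\cdot\|_{C^j}$ is the largest supremum norm of the derivatives of orders $0,\dots,j$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only. A statement holds \emph{near $X$} if, for some $\tau>0$, it holds at all points at distance less than $\tau$ from $X$.

\section{Description of the model and of the method}\label{sec:method}
Let $K$, $r$ and $N_b$ be positive integers and let $N=rN_b$. We always make the first assumption below, together with one of the other two.

\begin{assumption}\label{A1}
The $f_i$ are continuously differentiable, $\nabla f$ is $L$-Lipschitz, and a point $x_0\in S$ with $f(x_0)-\inf_{\R^n}f\le\Delta$ is given.
\end{assumption}
\begin{assumption}\label{A2}
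$\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\end{assumption}
\begin{assumption}\label{A3}
$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\end{assumption}

A \emph{call} consists of a point $x\in\R^n$ and a nonempty set $B$ of at most $N_b$ indices. It returns the value and the gradient at $x$ of $f_B=|B|^{-1}\sum_{i\in B}f_i$. A \emph{$K$-method} is any randomized procedure that makes calls adaptively, uses at most $Kr$ different sets $B$, and outputs a point. It knows $A$, $b$ and all the constants, and all other computations, including projections, are free.

We write $\mathsf C_{\rm var}$ for the least number of calls with which, in every dimension, some $K$-method outputs $x$ with $\|d(x)\|\le\epsilon$, with probability at least $1/2$, on every problem satisfying Assumptions~\ref{A1} and~\ref{A2}. We define $\mathsf C_{\rm ms}$ in the same way with Assumptions~\ref{A1} and~\ref{A3}.

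The optimal partitions come from the following theorem of Hall, Puder and Sawin \cite{HPS}. For every $r$, every finite connected graph without loops has an $r$-sheeted covering whose new adjacency eigenvalues are at most the spectral radius of the universal cover.

\begin{lemma}\label{lem:design}
Let $\lambda=\min\{1,4/K_*\}$. There are $K$ partitions of the indices into batches of size $N_b$ with the following property. If $B$ is drawn uniformly from their $Kr$ batches, then for any vectors $u_1,\dots,u_N$ with mean $\bar u$, the batch mean $\bar u_B$ satisfies
\[
\E[\bar u_B]=\bar u,\qquad \E\|\bar u_B-\bar u\|^2\le\frac{\lambda}{N}\sum_i\|u_i-\bar u\|^2 .
\]
\end{lemma}
\begin{proof}
Any partitions give unbiasedness, and Jensen's inequality gives the factor $1$. Let $K,N_b\ge2$ and apply the theorem to the complete bipartite graph with sides of sizes $K$ and $N_b$. Its eigenvalues are $\pm\sqrt{KN_b}$ and $0$, and its universal cover has spectral radius $\sqrt{K-1}+\sqrt{N_b-1}$.

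Regard the $N$ vertices above the second side as indices, and the neighborhoods of the other $Kr$ vertices as batches. Each of the $K$ fibers is then a partition. On $\one^\perp$ the incidence matrix has norm at most $\sqrt{K}+\sqrt{N_b}$. Applying this to each coordinate of $(u_i-\bar u)_i$ gives the factor $(\sqrt K+\sqrt{N_b})^2/(KN_b)\le4/K_*$.
\end{proof}

The method performs $t_{\max}=\lceil80L\Delta/\epsilon^2\rceil$ steps
\begin{equation}\label{method}
x_{t+1}=\pi_S\big(x_t-g_t/(2L)\big)
\end{equation}
and outputs one of $x_0,\dots,x_{t_{\max}-1}$ uniformly at random. Batches are drawn independently as in Lemma~\ref{lem:design}, and an exact gradient costs $r$ calls. We use two standard estimators.
\begin{description}
\item[\rm(E1)] $g_t$ is the mean of $u=\lceil1+20\lambda\sigma^2/\epsilon^2\rceil$ batch gradients at $x_t$. If $u>r$, then $g_t=\nabla f(x_t)$ instead.
\item[\rm(E2)] Let $p=\lceil\sqrt{r/\lambda}\,\rceil$. If $p$ divides $t$, then $g_t=\nabla f(x_t)$. Otherwise $g_t-g_{t-1}$ is the mean of $\nabla f_B(x_t)-\nabla f_B(x_{t-1})$ over $u=\lceil\lambda p\rceil$ batches, as in \cite{SARAH,SPIDER}.
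\end{description}

\section{Theoretical Analysis}\label{sec:analysis}
We first prove the upper bounds. We then reduce the lower bounds to the construction of certain functions, which we call chains, and build one chain for each theorem.

\subsection{Upper bounds}
\begin{lemma}\label{lem:upper}
Suppose that Assumption~\ref{A1} holds and $L\Delta/\epsilon^2\ge r$. Method \eqref{method} succeeds with probability at least $9/10$. Its number of calls is of order \eqref{main1} with (E1) under Assumption~\ref{A2}, and at most of order \eqref{main2} with (E2) under Assumption~\ref{A3}.
\end{lemma}
\begin{proof}
Let $P=P_{\ker A}$. The iterates are feasible, so $d(x_t)=-P\nabla f(x_t)$ and $x_{t+1}-x_t=-Pg_t/(2L)$. The descent lemma gives
\[
f(x_{t+1})\le f(x_t)-\frac{\|d(x_t)\|^2}{4L}-\frac L2\|x_{t+1}-x_t\|^2+\frac{\|g_t-\nabla f(x_t)\|^2}{4L}.
\]
For (E1), Lemma~\ref{lem:design} gives $\E\|g_t-\nabla f(x_t)\|^2\le\epsilon^2/20$. For (E2), the error is a martingale between two exact gradients, and its increments have conditional variance at most $\lambda L^2\|x_t-x_{t-1}\|^2/u$. Hence $\sum_t\E\|g_t-\nabla f(x_t)\|^2\le L^2\sum_t\E\|x_{t+1}-x_t\|^2$.

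In both cases, summing over $t$ shows that the output satisfies $\E\|d(x)\|^2\le4L\Delta/t_{\max}+\epsilon^2/20\le\epsilon^2/10$, and Markov's inequality applies. The numbers of calls are at most $t_{\max}\min\{r,u\}$ and $r+t_{\max}(r/p+2u)$, respectively.
\end{proof}

\subsection{Reduction to chains}
Given functions $F_1,\dots,F_N$ and $c\in\R^N$ with $\ip{\one}{c}=1$, write $F_c=\sum_ic_iF_i$. Set $\bar c=\one/N$ and $F=F_{\bar c}$. A batch $B$ corresponds to $c=\one_B/|B|$.

Let $\V$ be the finite family of all intersections of subspaces of $\R^N$ that are spanned by $\one$ and some $0$--$1$ vectors. Fix $\Sigma\ge1$ and a set $J$ of $k\ge1$ indices, and put
\[
\phi=\frac Nk\one_J,\qquad \V_J=\{V\in\V:\ \|P_V\phi\|^2\le N\Sigma\}.
\]
The family $\V_J$ contains $\R\one$ and is closed under intersection.

The idea is as follows. If $F_i$ carries a direction with weight $\phi_i$, then only batches that meet $J$ reveal this direction. When all batch vectors lie in $V$, the weights $P_V\phi$ have the same batch averages as $\phi$ and a smaller variance. The objective has to find such weights without knowing $V$.

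\begin{definition}
A \emph{chain of length $T$ for $J$} consists of $C^\infty$ functions $F_1,\dots,F_N$ with bounded gradients on a Euclidean space, a number $R\ge1$, and subspaces $X(V,l)$ for $V\in\V_J$ and $l=0,1,\dots$. The subspaces increase with $V$ and with $l$, and the following holds for $z$ near $X(V,l)$.
\begin{description}
\item[\rm(C1)] If $c\in V$ and $\ip{\one}{c}=1$, then $\nabla F_c(z)\in X(V,l+1)$. If also $\ip{\phi}{c}=0$, then $\nabla F_c(z)\in X(V,l)$.
\item[\rm(C2)] If $l+\dim V<T$, there is a unit vector $v$ with $\ip vz\le R$ and $\ip{v}{\nabla F(z)}\le-1/2$.
\end{description}
\end{definition}

The next proof adapts the random embedding and the soft projection of \cite{WS,CDHS}.

\begin{lemma}\label{lem:red}
Let $\Sigma\ge2+4K_*r/k$ and $T\ge4K_*r$. Suppose that every set $J$ of $k$ indices has a chain of length $T$ with $\|\nabla^2F\|\le C_0$ and $F(0)-\inf F\le\Delta_0$. Let $n-m$ be large enough. Then every $K$-method that makes at most $\max\{1,r/k\}\,T/8$ calls fails with probability at least $9/10$ on some problem \eqref{problem} with the following properties.
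\begin{description}
\item[\rm a)] Assumption~\ref{A1} holds with $\Delta=81(C_0+1)\Delta_0\epsilon^2/L$.
\item[\rm b)] If the chains satisfy $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le\sigma_0^2$, then Assumption~\ref{A2} holds with $\sigma=9\sigma_0\epsilon$.
\item[\rm c)] If the chains satisfy $\frac1N\sum_i\|\nabla^2F_i\|^2\le C_0^2$, then Assumption~\ref{A3} holds.
\end{description}
\end{lemma}
\begin{proof}
\emph{The problem.} Let $n_J=\binom Nk$, and let $G_i(z)=\sum_JF_i^J(z_J)$ be the direct sum of the chains, defined on a space of dimension $n_0$. Take $R$ and the radius $\tau$ common to all chains. Let $G_{\max}\ge\sqrt{n_J}$ bound all $\|\nabla G_i\|$. For a uniformly random linear isometry $U:\R^{n_0}\to\R^{n-m}$, set
\[
\hat f_i(x)=G_i\big(U^T\varrho(x)\big)+\frac{\|x\|^2}{16R},\qquad \varrho(x)=\frac{x}{\sqrt{1+\|x\|^2/R_1^2}}.
\]
We have $\|\varrho\|\le R_1$, $\|D\varrho\|\le1$ and $\|D^2\varrho\|=O(1/R_1)$. Fix $R_1$ large, independently of $n$. Then each $\nabla^2\hat f_i$ differs from $D\varrho\,U\nabla^2G_i\,U^TD\varrho$ by at most $1$ in norm. Moreover, with $z=U^T\varrho(x)$,
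\begin{equation}\label{soft}
\big\|U^T\nabla\hat f(x)-\nabla G(z)-z/(8R)\big\|\le1/8\qquad\text{if }\|x\|\le16RG_{\max}.
\end{equation}
For larger $\|x\|$ we have $\|\nabla\hat f(x)\|\ge G_{\max}$. The gap of $\hat f$ is at most $n_J\Delta_0$. In case b) its variance is at most $n_J\sigma_0^2$, and in case c) its mean-square smoothness constant is at most $C_0+1$.

\emph{What the method learns.} Fix the random bits of the method, and let $(B_\nu,x_\nu)$ be its $\nu$-th call to $\hat f$. Let $V_\nu$ be the span of $\one,\one_{B_1},\dots,\one_{B_\nu}$, and let $l_{J,\nu}$ count the calls among the first $\nu$ whose batch meets $J$. Put $X_\nu=\bigoplus_JX^J(V_\nu,l_{J,\nu})$, where a summand is the whole space if $V_\nu\notin\V_J$. These subspaces increase with $\nu$.

By (C1), $\nabla G_{B_\nu}\in X_\nu$ on the open convex set $\{z:\dist(z,X_{\nu-1})<\tau\}$. The projector $P_{X_\nu}$ maps this set into itself, so $G_{B_\nu}=G_{B_\nu}\circ P_{X_\nu}$ on it.

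Consider the modified run in which call $\nu$ is always answered with $G_{B_\nu}\circ P_{X_\nu}$ in place of $G_{B_\nu}$. The method is stopped if it tries to exceed its budgets. This answer depends on $U$ only through its restriction to $X_\nu$, and $X_\nu$ is determined by the earlier answers. Given the restrictions exposed before call $\nu$, the point $x_\nu$ is fixed and $U$ is a uniformly random isometry from $X_{\nu-1}^\perp$ into $(UX_{\nu-1})^\perp$. Therefore
\[
\E\,\dist^2\big(U^T\varrho(x_\nu),X_{\nu-1}\big)\le\frac{R_1^2\,n_0}{n-m-n_0}.
\]
The same bound holds for the output and the last subspace. For large $n-m$, all these distances are below $\tau$ with probability at least $9/10$. On that event, the true run coincides with the modified one by induction on $\nu$.

\emph{The output.} The final span $V$ has dimension at most $\min\{Kr+1,N\}\le2K_*r\le T/2$. The average of $\phi\phi^T$ over all $J$ is at most $(N/k)I+\one\one^T$ in the semidefinite order. Thus the average of $\|P_V\phi\|^2$ is at most $N(1+2K_*r/k)\le N\Sigma/2$, and $V\in\V_J$ for at least half of the sets $J$.

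A batch meets at most a fraction $\min\{1,k/r\}$ of the sets $J$. The final counts $l_J$ therefore have average at most $T/8$, and at most a quarter of them reach $T/2$. Hence (C2) applies at the output $x$ to at least $n_J/4$ chains. If $\|x\|\le16RG_{\max}$, then \eqref{soft} gives that many orthonormal directions along which the derivative of $\hat f$ is at most $-1/4$. In all cases $\|\nabla\hat f(x)\|\ge\sqrt{n_J}/8$. Averaging over the random bits, we can fix one $U$ for which this happens with probability at least $9/10$.

\emph{Scaling.} Let the columns of $Z_A$ be an orthonormal basis of $\ker A$, and set
\[
f_i(x)=\frac{L\mu^2}{C_0+1}\,\hat f_i\Big(\frac{Z_A^T(x-x_0)}{\mu}\Big),\qquad \frac{L\mu}{C_0+1}=\frac{9\epsilon}{\sqrt{n_J}}.
\]
A method for $f$ is also a method for $\hat f$. Since $\nabla f\in\ker A$, its output satisfies $\|d(x)\|\ge\|\nabla f(x)\|\ge9\epsilon/8$ on the event above. Claims a)--c) follow from the bounds for $\hat f$.
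\end{proof}

\subsection{Functions adapted to a family of subspaces}
Property (C1) calls for functions that, near each of many subspaces, ignore the directions normal to that subspace. The following lemma provides them. Its Hessian bound does not depend on the number of subspaces or on the angles between them.

\begin{lemma}\label{lem:sel}
Let $\mathcal L$ be a finite family of subspaces of a Euclidean space $Z$ that contains $Z$ and is closed under intersection, and let $\eta>0$. There are $C^\infty$ functions $q$ and $\theta_E\ge0$, $E\in\mathcal L$, with $\sum_E\theta_E=1$ and the following properties.
\begin{description}
\item[\rm a)] $\|q-\|\cdot\|^2\|_{C^1}\le\eta$ and $\|\nabla^2q\|\le4$. Each derivative of $q-\|\cdot\|^2$ and of $\theta_E$ is bounded.
\item[\rm b)] If $\theta_E(z)>0$, then $\dist(z,E)\le\eta$.
\item[\rm c)] Near each $X\in\mathcal L$, we have $\nabla q\in X$ and $\nabla\theta_E\in X$, and $\theta_E=0$ unless $E\subseteq X$.
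\end{description}
\end{lemma}
Here and below, $\Psi$ is a fixed nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.

\begin{proof}
Choose $H\ge1$ such that $\dist^2(z,E\cap X)\le H(\dist^2(z,E)+\dist^2(z,X))$ for all $z$ and all $E,X\in\mathcal L$. For a small $\beta>0$, put $\beta_j=\beta(5H)^{-j}$, $\beta_*=\beta_{\dim Z}$, and
\[
\zeta_E(z)=\|P_Ez\|^2+\beta_{\dim E},\qquad \zeta=\max_{E\in\mathcal L}\zeta_E .
\]
Then $\|z\|^2\le\zeta(z)\le\|z\|^2+\beta$. We claim that
\begin{equation}\label{margin}
\dist^2(z,X)\le\beta_*\ \text{ and }\ E\not\subseteq X\quad\Longrightarrow\quad\zeta_E(z)\le\zeta(z)-\beta_* .
\end{equation}
Let $j=\dim E$. If $\dist^2(z,E)\ge2\beta_j$, then $\zeta_E(z)\le\|z\|^2-\beta_j$. Otherwise $\dist^2(z,E\cap X)\le3H\beta_j$. Since $\dim(E\cap X)<j$, we get $\zeta_{E\cap X}(z)\ge\|z\|^2+2H\beta_j\ge\zeta_E(z)+\beta_j$. This proves \eqref{margin}.

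Let $\theta_E$ be proportional to $\prod_{E'}\Psi(1+2(\zeta_E-\zeta_{E'})/\beta_*)$. This product equals $1$ for a maximizing $E$. It is positive only if $\zeta_E>\zeta-\beta_*/2$, and then only factors with $\zeta_{E'}\ge\zeta_E$ can vary. All subspaces involved are thus within distance $\sqrt{2\beta}$ of $z$. Near $X$ they are contained in $X$, by \eqref{margin}. Since $\nabla(\zeta_E-\zeta_{E'})=2P_Ez-2P_{E'}z$, all claims on $\theta_E$ follow.

Next consider the Moreau envelope $q_0(z)=2\min_{z'}\{\zeta(z')+\|z-z'\|^2\}$. It is convex and lies between $\|z\|^2$ and $\|z\|^2+2\beta$. Its gradient is $4$-Lipschitz and equals $4(z-z')$, where $z'$ is the minimizer.

Suppose that $\dist^2(z,X)\le\beta_*$, and let $z'$ solve the same problem with $\zeta^X=\max_{E\subseteq X}\zeta_E$ in place of $\zeta$. As $\zeta^X$ depends only on the projection onto $X$, we have $z-z'\in X$. Then \eqref{margin} gives $\zeta(z')=\zeta^X(z')$. Since $\zeta\ge\zeta^X$ everywhere, $z'$ also solves the original problem, and so $\nabla q_0(z)\in X$.

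Finally, let $q$ be the convolution of $q_0$ with an even smooth probability density supported in the ball of radius $\sqrt{\beta_*}/2$. Then c) holds for $q$. The function $q-\|\cdot\|^2$ takes values in $[0,3\beta]$, has bounded derivatives, and has Hessian of norm at most $2$. Its gradient therefore has norm at most $\sqrt{12\beta}$, which gives a) for small $\beta$.
\end{proof}

We apply this to \emph{blocks} $Z=\R^p\times\T$ with points $z=(a,w)$, and we call $w$ the \emph{tag}. For a subspace $X\subseteq Z$ we write $X^\delta=\{(a,\delta w):(a,w)\in X\}$. The next lemma lets a function read $a$ without revealing an untagged direction.

\begin{lemma}\label{lem:block}
Let $\mathcal X$ be a finite family of subspaces of $\R^p\times\T$, and let $\eta>0$ and $0<\gamma\le1/2$. There is a smooth map $\tilde w:\T\to\T$, bounded together with each of its derivatives, such that the following holds for every sufficiently small $\delta>0$. For $v=(v_a,v_w)$ put
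\[
[v,z]=\ip{v_a}{a}+\delta\ip{v_w}{\tilde w(w)}.
\]
\begin{description}
\item[\rm a)] There is a smooth $Q$ with $\|Q-\|a\|^2\|_{C^1}\le\eta$ and $\|\nabla^2Q\|\le8$. If $X\in\mathcal X$, $z$ is near $X^\delta$, and $\|a-a'\|\le10$ for some $(a',0)\in X$, then
\[
\nabla Q(z)\in X^\delta,\qquad \nabla_z[v,z]\in(v_a,\delta v_w)+X^\delta .
\]
\item[\rm b)] If $p=1$, there is a smooth $\hat a$ with $\|\hat a-a\|_{C^1}\le\eta$, and with $\|\nabla^2\hat a\|=O(1)$ for $|a|>1/2$. If $X\in\mathcal X$, $z$ is near $X^\delta$, and $\gamma<|a|\le10$, then $\nabla\hat a(z)\in X^\delta$.
\end{description}
\end{lemma}
\begin{proof}
a) Let $X_0=\{w:(0,w)\in X\}$, which does not depend on $\delta$. Apply Lemma~\ref{lem:sel} in $\T$, with accuracy $\eta'\le\eta/2$, to the family generated by the $X_0$. Call the resulting function $q^0$, and set $\tilde w(w)=w-\nabla q^0(w)/2$.

On $X$, the component of $w$ orthogonal to $X_0$ is a linear function of $a$ that vanishes at $a'$. At the points considered in a), we thus have $\dist(w,X_0)\le C_X\delta(10+\tau)+\tau$, where $C_X$ depends only on $X$. For small $\delta$ and $\tau$, it follows that $\nabla q^0\in X_0$ in a neighborhood of $w$. Hence also $\nabla^2q^0(w)v_w\in X_0$. Since $\{0\}\times X_0\subseteq X^\delta$, the claim on $[v,z]$ follows.

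Now apply Lemma~\ref{lem:sel}, with accuracy $\eta'$, to the family generated by the $X^\delta$. With the resulting $q$, the function $Q(z)=q(z)-q^0(w)$ has the stated properties.

b) Take $\eta'$ small in terms of $\eta$ and $\gamma$, and put
\[
\hat a=a+\Psi(2|a|/\gamma-1)\big(\sign(a)\sqrt Q-a\big).
\]
As $\eta'\to0$, the function $\sign(a)\sqrt Q$ tends to $a$ in $C^1$, uniformly on $|a|\ge\gamma/2$. Its Hessian there has norm $O(1/|a|)$. It equals $\hat a$ for $|a|\ge\gamma$, so the last claim follows from a) with $a'=0$.
\end{proof}

The functions $\theta_E$ that Lemma~\ref{lem:sel} gives for the family generated by the $X^\delta$ are called the \emph{selectors} of the block. We also need the scalar functions
\[
\chi(a)=\Psi(3-|a|),\qquad\psi(a)=\Psi(|a|-3),\qquad\xi(a)=\int_0^a\Psi(2|u|-2)\,\Psi(10-2|u|)\,du .
\]
They are bounded, and locally constant outside $1\le|a|\le5$. Moreover $\xi'\ge0$, and $\xi'=1$ for $3/2\le|a|\le9/2$. Finally, we use the gates
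\[
\Gamma_t(a_1,\dots,a_T)=\chi(a_t)\,\Psi\Big(1-\sum_{s<t}\big(1-\psi(a_s)\big)\Big).
\]
If $\Gamma_t\ne0$, then $|a_t|<3$ and $|a_s|>3$ for all $s<t$. So at each point at most one gate is nonzero, and the others vanish with all their derivatives. We have $\Gamma_t=1$ if $|a_t|\le2$ and $|a_s|\ge4$ for all $s<t$. Also $\|\Gamma_t\|_{C^2}=O(1)$, because $(\psi')^2\le2\|\psi''\|_\infty(1-\psi)$ and the sum over $s$ matters only where it is at most $1$.

\subsection{Bounded variance}
\begin{lemma}\label{lem:chain1}
For all $J$, $\Sigma\ge1$ and $T$, there is a chain of length $T$ with
\[
\|\nabla^2F\|=O(1),\qquad F(0)-\inf F=O(T),\qquad\frac1N\sum_i\|\nabla F_i-\nabla F\|^2=O(\Sigma).
\]
If $J$ contains all indices, the $F_i$ can be taken equal.
\end{lemma}
\begin{proof}
\emph{Tags.} In this proof $V,V',W$ range over $\V_J$. Let $\T$ consist of one copy of $\R^N$ for each $W$. Define $M_W:\R^N\to\R\times\T$ as follows. The first coordinate of $M_Wc$ is $\ip{P_W\phi}{c}$, its tag in copy $W$ is
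\[
(I-P_W)c+\ip{P_W\phi}{c}\one,
\]
and its other tags are zero. For an integer $j$ let
\[
Y(V,j)=\sum_{W\subseteq V,\ \dim W>j}M_WV\;+\sum_{W\subseteq V,\ \dim W=j}M_W(V\cap\phi^\perp).
\]
These finitely many subspaces increase with $V$, decrease with $j$, and are zero for $j>\dim V$. For a nonzero vector $y$ in one of them, let $W(y)\in\V_J$ be the intersection of all $V'$ with $y\in Y(V',0)$. The key property is
\begin{equation}\label{decode}
0\ne y\in Y(V,j)\quad\Longrightarrow\quad W(y)\subseteq V\ \text{ and }\ \dim W(y)\ge j+1 .
\end{equation}
The inclusion is clear. For the dimension, write $y=\sum_WM_Wc_W$ as in the definition of $Y(V,j)$. The two summands of each tag are orthogonal, since $\one\in W$. So if all tags of $y$ vanished, $y$ would be zero. Pick $W$ whose tag $w$ is nonzero. Every $V'$ with $y\in Y(V',0)$ contains both $W$ and $w$.

If $\dim W>j$, we are done. Otherwise $\dim W=j$ and $c_W\perp\phi$, and it suffices to show that $w\notin W$. If $w\in W$, then $c_W\in W$. This gives $\ip{P_W\phi}{c_W}=\ip{\phi}{c_W}=0$ and $w=0$, a contradiction.

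\emph{Blocks.} The variables are $T$ blocks $z_t=(a_t,w_t)\in\R\times\T$. To block $t$ we apply Lemma~\ref{lem:block} with the family $\{Y(V,j)\}$ and parameters $\gamma_t,\eta_t,\delta_t$. We obtain $\hat a_t$, a form $[\cdot,z_t]$, and selectors $\theta^t_E$. If a selector subspace $E\neq\{0\}$ lies in some $Y(V,j)^{\delta_t}$, we pick $y=(a,w)\ne0$ with $(a,\delta_tw)\in E$ and set $W(E)=W(y)$. Otherwise we set $W(E)=\R\one$. Define
\[
\Lambda_1(c)=[M_{\R\one}c,z_1],\qquad\Lambda_t(c)=\sum_E\theta_E^{t-1}(z_{t-1})\,[M_{W(E)}c,z_t]\quad(t\ge2).
\]
Then $\Lambda_t(c)=\ip{\omega_t}{c}a_t+\delta_t\tilde\Lambda_t(c)$, where $\|\tilde\Lambda_t(c)\|_{C^2}$ is finite and independent of $\delta_t$. The vector $\omega_t=\omega_t(z_{t-1})$ is a convex combination of vectors $P_W\phi$, so
\begin{equation}\label{omega}
\ip{\omega_t}{\bar c}=1,\qquad\|\omega_t\|^2\le N\Sigma .
\end{equation}
The parameters are chosen for $t=1,2,\dots$ in turn. Once block $t-1$ is fixed, take $\gamma_t\le1/2$ with $\gamma_t\|\nabla\omega_{t,i}\|\le1$ for all $i$. Put $\eta_t=\gamma_t/(10N)$. Then take $\delta_t$ so small that Lemma~\ref{lem:block} applies and $\delta_t\|\tilde\Lambda_t(e_i)\|_{C^2}\le\eta_t$ for all $i$.

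\emph{The chain.} Let $\chi_t=\chi(\hat a_t/\gamma_t)$ and $\hat a=(\hat a_1,\dots,\hat a_T)$. For a large absolute constant $\kappa$, set
\begin{align*}
H_t(c)&=\chi_t\Lambda_t(c)+(1-\chi_t)\hat a_t+(1-\chi_t)\ip{\phi}{c}\big(\Lambda_t(\bar c)-\hat a_t\big),\\
F_c&=-\kappa\sum_t\xi(\hat a_t)-\sum_t\Gamma_t(\hat a)H_t(c),\\
X(V,l)&=\bigoplus_tY(V,t-l)^{\delta_t}.
\end{align*}
The expression for $F_c$ is affine in $c$, so it is consistent with $F_i=F_{e_i}$.

\emph{Bounds.} Since $\ip{\phi}{\bar c}=1$, we have $H_t(\bar c)=\Lambda_t(\bar c)$, which is within $1/10$ of $a_t$ in $C^2$. The sharp cutoffs $\chi_t$ are therefore absent from $F$. The function $F$ varies with $\hat a_t$ only where $1\le|\hat a_t|\le5$, and there $\|\nabla^2\hat a_t\|=O(1)$. The first sum is separable and the second has at most one nonzero term. Hence $\|\nabla^2F\|=O(1)$ and $|F|=O(T)$.

Consider $H_t(e_i)$ on the support of $\Gamma_t$. Its first term vanishes unless $|a_t|\le4\gamma_t$. By the choice of $\gamma_t$ and $\delta_t$, the value and the gradient of this term are $O(1+|\omega_{t,i}|)$. For the second term they are $O(1)$, and for the third they are $O(N\eta_t/\gamma_t)=O(1)$. The first sum in $F_c$ does not depend on $c$, so \eqref{omega} gives variance $O(\Sigma)$.

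\emph{Property (C1).} Let $z$ be near $X(V,l)$ and let $c\in V$. The function $F_c$ varies with $\hat a_t$ only where $2\gamma_t\le|\hat a_t|\le5$. There $\nabla\hat a_t\in X(V,l)$, by Lemma~\ref{lem:block}\,b). The gradients of the selectors lie in $X(V,l)$, by Lemma~\ref{lem:sel}\,c).

It remains to consider the forms $[M_Wc,z_t]$ and $[M_W\bar c,z_t]$ for the index $t$ with $\Gamma_t\ne0$. We claim that every $W$ occurring with positive weight satisfies
\[
W\subseteq V,\qquad\dim W\ge t-l .
\]
This is clear for $t=1$. For $t\ge2$ we have $|a_{t-1}|>2$. By Lemma~\ref{lem:sel}\,b) and c), every $E$ with $\theta_E^{t-1}>0$ is a nonzero subspace of $Y(V,t-1-l)^{\delta_{t-1}}$. The claim now follows from \eqref{decode}.

Consequently $M_WV\subseteq Y(V,t-l-1)$, and Lemma~\ref{lem:block}\,a) gives $\nabla F_c\in X(V,l+1)$. If $\ip\phi c=0$, then $\Lambda_t(\bar c)$ does not occur in $H_t(c)$, and $M_Wc\in Y(V,t-l)$. In this case $\nabla F_c\in X(V,l)$.

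\emph{Property (C2).} If $2\le|\hat a_t|\le4$ for some $t$, then $\partial F/\partial a_t\le-0.9\kappa+O(1)\le-1$ for large $\kappa$. Otherwise, let $t$ be the first index with $|\hat a_t|<2$. It exists because $Y(V,T-l)=\{0\}$. Then $\Gamma_t=1$ in a neighborhood of $z$, and $\partial F/\partial a_t\le-0.9$. In both cases $|a_t|\le5$.

If $J$ contains all indices, take $F_i(a)=-\kappa\sum_t\xi(a_t)-\sum_t\Gamma_t(a)a_t$ on $\R^T$, and let $X(V,l)$ be spanned by the $e_t$ with $t\le l$. The same argument gives (C2). Property (C1) is immediate, since $\ip\phi c=1$.
\end{proof}

\begin{theorem}\label{th:var}
There is an absolute constant $C$ such that, whenever $L\Delta/\epsilon^2\ge CK_*r$,
\[
\mathsf C_{\rm var}=\Theta\Big(\frac{L\Delta}{\epsilon^2}\,\min\Big\{r,\;1+\frac{\sigma^2}{K_*\epsilon^2}\Big\}\Big).
\]
The lower bound holds for every given $S$ of sufficiently large dimension.
\end{theorem}
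\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, combine Lemmas~\ref{lem:red} and~\ref{lem:chain1}. Assumption~\ref{A1} allows $T=\Omega(L\Delta/\epsilon^2)$, and then $T\ge4K_*r$ if $C$ is large. The choice $k=N$ with equal $F_i$ gives $\mathsf C_{\rm var}\ge T/8$ for every $\sigma$.

For $k\le r$ and $\Sigma=6K_*r/k$, the resulting problem has variance at most $C_1K_*\epsilon^2r/k$, where $C_1$ is an absolute constant. Let $s=\min\{r,\sigma^2/(C_1K_*\epsilon^2)\}$. If $s<1$, the previous bound suffices. Otherwise take $k=\lceil r/s\rceil$, so that $s/2\le r/k\le s$. Then Assumption~\ref{A2} holds, and $\mathsf C_{\rm var}\ge sT/16$.
\end{proof}

\begin{corollary}
Let $1\le\sigma^2/\epsilon^2\le r\le L\Delta/(C\epsilon^2)$. Under Assumptions~\ref{A1} and~\ref{A2}, and in sufficiently high dimension, the method of \cite{KMY} with one fixed random partition needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ batch gradients in the worst case. This holds for every batch size, every step-size rule based on these calls, and every projection accuracy. With $N_b$ stored partitions, $O(L\Delta/\epsilon^2+L\Delta\sigma^2/(N_b\epsilon^4))$ batch gradients suffice.
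\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:var} with $K=1$ and with $K=N_b$.
\end{proof}

The condition on $\epsilon$ in Theorem~\ref{th:var} has the right order. Let $\sigma^2=N_b\epsilon^2$, $K\le N_b$ and $L\Delta\ge\epsilon^2$. With fresh independent batches, the proof of Lemma~\ref{lem:upper} applies to (E1) with $\lambda=1/N_b$ and gives $O(L\Delta/\epsilon^2)$ calls. This is a $K$-method as long as $L\Delta/\epsilon^2$ is below a small multiple of $Kr$. Hence the cost jumps by a factor of order $\min\{r,N_b/K\}$ while $L\Delta/\epsilon^2$ changes by a constant factor.

\subsection{Mean-square smoothness}
The $F_i$ of Lemma~\ref{lem:chain1} read the subspace $W$ from very small tags, so their Hessians are very large. To satisfy Assumption~\ref{A3}, we store $W$ in variables with a long range. Updating them costs a large decrease of $F$, but the total cost does not depend on $T$.

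\begin{lemma}\label{lem:chain2}
Let $|J|=1$, $\Sigma\ge\max\{4,\sqrt N\}$ and $\rho=\sqrt\Sigma$. For every $T$ there is a chain of length $T$ with
\[
\frac1N\sum_i\|\nabla^2F_i\|^2=O(1),\qquad F(0)-\inf F\le O(\rho T)+\Delta_1,
\]
where $\Delta_1$ depends only on $N$ and $\Sigma$.
\end{lemma}
\begin{proof}
Again $V,V',W,W'$ range over $\V_J$. The variables are scalar \emph{counters} $p_1,\dots,p_T$, scalar \emph{flags} $s_W$, \emph{stage blocks} $x_{t,W}$, and \emph{transfer blocks} $y_W$. The flags select the current $W$. A completed stage block drives either the next counter or the transfer block, and the latter drives the flag of a larger subspace.

\emph{Stage blocks.} Write $z=x_{t,W}/\rho=(a,h,w)\in\R^2\times\R^N$ and
\[
M_Wc=\big(\ip{P_W\phi}{c},\ \rho^{-1}\ip{P_W\phi-\phi}{c},\ (I-P_W)c\big).
\]
For $V\supseteq W$, call $M_WV$ the \emph{open} subspace and $M_W(V\cap\phi^\perp)$ the \emph{closed} one. The open subspace contains $M_W\bar c=(1,0,0)$. On the closed one, $\rho h=a$.

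Apply Lemma~\ref{lem:block} to this family, with $\eta\rho^2$ equal to a small absolute constant. Take $\delta$ so small that the tag part of each $[M_We_i,z]$ has $C^2$ norm at most $1$. We obtain $Q$ and selectors $\theta_E$, which are the same for all $t$.

For a selector subspace $E$, let $W(E)$ be the intersection of all $V'\supseteq W$ with $E\subseteq(M_WV')^\delta$. If there is no such $V'$, let $W(E)=W$. A vector $M_Wc$ with $h\ne0$ has a nonzero tag orthogonal to $W$, and this tag lies in $V'$ when $c\in V'$. Therefore
\begin{equation}\label{decode2}
E\subseteq(M_WV)^\delta\ \text{ and }\ h\not\equiv0\text{ on }E\quad\Longrightarrow\quad W\subsetneq W(E)\subseteq V .
\end{equation}
Define
\[
\alpha=\sign(a)\Big(a^2+\Psi\big(2-10(Q-2a^2)\big)(Q-a^2)\Big)_+^{1/2},\qquad\beta=\rho^2(Q-a^2).
\]
Then $a^2-\eta\le\alpha^2\le2a^2+1/5$, so $\xi(\alpha)$, $\chi(\alpha)$ and $\psi(\alpha)$ are smooth. Where $1\le|\alpha|\le5$, the function $Q$ enters $\alpha$ only if $|h|\le6$, and the first two derivatives of $\alpha$ in $z$ are $O(1)$. Since $Q$ is $C^1$-close to $a^2+h^2$ and $\Psi'\ge0$, we also have $\partial\alpha/\partial a\ge|a|/|\alpha|-O(\eta)\ge1/2$ there.

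Moreover $\beta\ge-1$. Where $\beta\le3$, we have $|h|\le2/\rho$, and the first two derivatives of $\beta$ in $x_{t,W}$ are $O(1)$.

\emph{Transfer blocks.} Let $y_W\in\R\times\R^{\V_J}$. Apply Lemma~\ref{lem:block}, with $\gamma=1/2$ and $\eta=1/10$, to the subspaces
\[
Y_W(V)=\operatorname{span}\{(1,e_{W'}):W\subsetneq W'\subseteq V\}.
\]
Take the tag size $\delta'$ of this block so small that
\[
\Lambda=\sum_E\theta_E(z)\,[(1,e_{W(E)}),y_W]
\]
is within $1/10$ of the first coordinate of $y_W$ in $C^2$. We obtain a function $\hat a$ and selectors $\theta'_E$.

Assign to each of these selector subspaces $E$ a label $W'$ at which some vector of $E$ has a nonzero tag. If there is none, assign an arbitrary label. Put $\mu_{W'}=\Psi(|\V_J|\sum\theta'_E)$, where the sum runs over the $E$ with label $W'$. At every point, some $\mu_{W'}$ equals $1$. By Lemma~\ref{lem:sel}, near $Y_W(V)^{\delta'}$ we have
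\begin{equation}\label{decode3}
|\hat a|>3\ \text{ and }\ \mu_{W'}>0\quad\Longrightarrow\quad W\subsetneq W'\subseteq V .
\end{equation}

\emph{The chain.} Let $\Phi(a)=a\chi(a)$ and $\Xi_D(a)=\sum_{j=0}^D2^j\xi(a/2^j)$. Fix a total order $\prec$ on $\V_J$ along which the dimension is nondecreasing. For integers $D_1,D_2,D_3\ge0$, put
\[
\pi_W=\psi(s_W/2^{D_3})\prod_{W'\succ W}\big(1-\psi(s_{W'}/2^{D_3})\big),
\]
where the first factor is replaced by $1$ for $W=\R\one$. These weights sum to $1$. With $v_c=M_Wc-\ip{P_W\phi}{c}(1,0,0)$, define
\begin{align*}
H_{t,W}(c)&=\kappa\rho\,\xi(\alpha)+\rho\chi(\alpha)\Big(\ip{P_W\phi}{c}a+\chi(Q/10)\,[v_c,z]\Big)\\
&\qquad+\psi(\alpha)\Big(\chi(\beta)\Phi(p_t)+\Psi(\beta-1)\,\chi(\hat a(y_W))\,\Lambda\Big),\\
G_W&=\kappa\sum_{j=0}^{D_2}2^j\xi\big(\hat a(y_W/2^j)\big)+\psi\big(\hat a(y_W/2^{D_2})\big)\sum_{W'}\mu_{W'}(y_W/2^{D_2})\,\Phi(s_{W'}),\\
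F_c&=-\kappa\sum_t\Xi_{D_1}(p_t)-\kappa\sum_W\Xi_{D_3}(s_W)-\sum_W\pi_W\Big(G_W+\sum_t\Gamma_t(p/2^{D_1})H_{t,W}(c)\Big).
\end{align*}
The subspace $X(V,l)$ is the sum of the following:
\begin{itemize}
\item the axes of the counters $p_t$ with $t\le l$, and of the flags $s_W$ with $W\subseteq V$;
\item for each $W\subseteq V$, the subspace $Y_W(V)^{\delta'}$ in the block $y_W$;
\item for each $W\subseteq V$ and each $t$, the open subspace in $x_{t,W}$ if $t\le l$ and the closed one if $t>l$, with tags scaled by $\delta$.
\end{itemize}

\emph{Bounds.} The function $H_{t,W}(\bar c)$ has value $O(\kappa\rho)$, and its first two derivatives are $O(\kappa)$. Take $2^{D_1}\ge\rho$ of order $\kappa\rho$, so large that the derivatives of the gates contribute at most $1$ to the gradient and the Hessian of $F$. Take $D_2$ so large that all first and second derivatives of the last sum in $G_W$, together with its factor $\psi$, that involve $y_W$ have total norm at most $1$.

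The bracket multiplying $\pi_W$ has value and gradient bounded independently of $T$. So we can take $D_3$, independent of $T$, such that the derivatives of the $\pi_W$ contribute at most $1$ to the gradient and the Hessian of every $F_i$. For an absolute constant $\kappa$, this gives $\|\nabla^2F\|=O(1)$ and the stated bound on the gap.

Only the second term of $H_{t,W}(e_i)$ depends on $i$. Let $m_i=1+|(P_W\phi)_i|+|(\phi-P_W\phi)_i|/\rho$. As a function of $x_{t,W}$, this term has value $O(\rho m_i)$, gradient $O(m_i)$ and Hessian $O(m_i/\rho)$. Its product with the gate also has Hessian $O(m_i/\rho)$. Since $\|\phi\|^2=N^2$,
\[
\frac1N\sum_im_i^2=O(\Sigma+N/\Sigma)=O(\rho^2).
\]
Averaging with the weights $\pi_W$ proves the mean-square bound.

\emph{Property (C1).} Consider a point near $X(V,l)$, and let $c\in V$. Terms with $W\not\subseteq V$ or $t>l+1$ vanish. The gates, the weights $\pi_W$ and the functions $\Xi$ are flat in every counter or flag that is close to zero. By Lemmas~\ref{lem:sel} and~\ref{lem:block} and by \eqref{decode3}, we have $\nabla G_W\in X(V,l)$.

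The term $\Lambda$ occurs only where $\beta>1$ and $|\hat a(y_W)|<3$. There $|h|>\eta$, so $h\not\equiv0$ on every $E$ with $\theta_E(z)>0$. By \eqref{decode2} and Lemma~\ref{lem:block}\,a), we get $\nabla\Lambda\in X(V,l)$. For the rest of $H_{t,W}(c)$ there are two cases.

If $t\le l$, the block is open. Its subspace contains $(1,0,0)$ and $v_c$, with the tag scaled, and the axis of $p_t$ lies in $X(V,l)$. The functions $Q$ and $[v_c,z]$ contribute to the gradient only where $|h|\le6$. Lemma~\ref{lem:block}\,a), applied with the vector $(a,0,0)$ of the open subspace, gives $\nabla H_{t,W}(c)\in X(V,l)$.

If $t=l+1$, the block is closed, so $\rho h$ is arbitrarily close to $a$. Hence $Q-2a^2<1/10$ and $\alpha=\sign(a)\sqrt{Q_+}$. By Lemma~\ref{lem:block}\,a), the gradients of $\xi(\alpha)$, $\chi(\alpha)$ and $\psi(\alpha)$ lie in $X(V,l)$. If $\psi(\alpha)\ne0$, then $|a|>2$ and $\beta>3$. So $p_t$ does not occur, and both functions of $\beta$ are locally constant.

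If instead $\chi(\alpha)\ne0$, then $Q<9$, and the bracket in the second term equals $[M_Wc,z]$. Its gradient lies in the open subspace, and in the closed one when $\ip\phi c=0$. This proves (C1).

\emph{Property (C2).} We classify the counters, the first coordinates of the transfer blocks, the flags, and the quantities $\alpha$. Their exponents $D$ are $D_1$, $D_2$, $D_3$ and $0$, respectively. Call such a quantity \emph{idle} if its modulus is below $7/4$, \emph{done} if it is above $\frac{17}4\,2^D$, and \emph{moving} otherwise. The coordinate associated with $\alpha$ is the first coordinate of $x_{t,W}$.

The $\xi$-terms attached to each quantity make $F$ nonincreasing in the associated coordinate. If the quantity is moving and these terms have weight $1$, they contribute at most $-\kappa/2$ to the partial derivative. All other terms contribute $O(1)$, with a constant independent of $\kappa$. We fix $\kappa$ so that the total is then at most $-1$.

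We may therefore assume that no counter or flag is moving. Then $\pi_W=1$ locally for one $W\subseteq V$, and all flags $s_{W'}$ with $W'\succ W$ are idle. Also $\Gamma_t=1$ locally, where $p_t$ is the first idle counter; it exists since $l<T$. We may further assume that neither $y_W$ nor the quantity $\alpha$ of $x_{t,W}$ is moving. Four cases remain.
\begin{itemize}
\item If $y_W$ is done, then some $\mu_{W'}$ equals $1$. By \eqref{decode3} the flag $s_{W'}$ is idle, so $\partial F/\partial s_{W'}\le-1$.
\item If $\alpha$ is idle, the derivative of $F$ in the first coordinate of $x_{t,W}$ is at most $-1$, because $v_{\bar c}=0$.
\item If $\alpha$ is done and $\beta\le2$, then $\partial F/\partial p_t\le-1$.
\item If $\alpha$ is done, $\beta>2$ and $y_W$ is idle, the derivative of $F$ in the first coordinate of $y_W$ is at most $-0.9$.
\end{itemize}
In every case the coordinate used has modulus at most $5\cdot2^{\max_jD_j}$. This proves (C2).
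\end{proof}

\begin{theorem}\label{th:ms}
For every $N$ there is a number $C(N)$ such that, whenever $Kr\ge\sqrt N$ and $L\Delta/\epsilon^2\ge C(N)$,
\[
\mathsf C_{\rm ms}=\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\sqrt{r/K_*}\Big)\Big),
\]
with absolute constants in $\Theta$. The lower bound holds for every given $S$ of sufficiently large dimension.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, apply Lemmas~\ref{lem:red} and~\ref{lem:chain2} with $k=1$ and $\Sigma=6K_*r$. This is allowed because $K_*r=\min\{Kr,N\}\ge\sqrt N$. For given $N$ there are finitely many possible values of $\Sigma$. If $C(N)$ is large, we may thus absorb $\Delta_1$ and take $T=\Omega(L\Delta/(\epsilon^2\sqrt{K_*r}))$ with $T\ge4K_*r$. Then
\[
\mathsf C_{\rm ms}\ge\frac{rT}8=\Omega\Big(\sqrt{r/K_*}\;\frac{L\Delta}{\epsilon^2}\Big).
\]
The chain with equal $F_i$ from Lemma~\ref{lem:chain1} gives $\mathsf C_{\rm ms}=\Omega(L\Delta/\epsilon^2)$.
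\end{proof}

\section{Related Work}\label{sec:related}
With fresh batches, the bound $O(L\Delta/\epsilon^2+L\Delta\sigma^2/(N_b\epsilon^4))$ goes back to Ghadimi and Lan \cite{GL}. The lower bounds $L\Delta/\epsilon^2$ and $L\Delta\sigma^2/\epsilon^4$, for exact and for single-sample gradients, are due to Carmon et al.\ \cite{CDHS} and to Arjevani et al.\ \cite{ACDFSW}. For mean-square smooth sums, the rate $\sqrt NL\Delta/\epsilon^2$ in component gradients is attained in \cite{SPIDER,PAGE}, and lower bounds appear in \cite{SPIDER,ZG,PAGE}. Peng, Tang and Jia \cite{PTJ} recently established it for randomized methods under individual smoothness. These results place no restriction on the batches, and correspond to $K_*=N_b$ in \eqref{main1} and \eqref{main2}.

One can turn these instances into hard problems for a \emph{known} partition by making the terms equal within each batch. This gives no comparable bound for a partition drawn at random afterwards. Arjevani and Shamir \cite{AS} point out the same obstacle in distributed convex optimization, where their lower bounds do not apply to randomly partitioned data. The lower bounds of Yun, Rajput and Sra \cite{YRS} concern particular shuffling schemes. We know of no earlier lower bound for finite sums that depends on the number of different batches and covers all randomized methods.

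The closest work in spirit is that of Amir, Carmon, Koren and Livni \cite{ACKL}. They show that methods using only full-batch gradients need more iterations than SGD to reach a given population risk in nonsmooth convex learning. Their instance also has exponential dimension, and it also ties the useful direction to artifacts of the sample. Here the objective is the finite sum itself, it is smooth, and the method chooses its own batches. The idea of an adversary that reconstructs a hidden sample from adaptive answers comes from adaptive data analysis \cite{HU}.

Several of our tools are borrowed. Chains, random embeddings and soft projections come from \cite{WS,CDHS}, smooth gates from \cite{ACDFSW}, and direct sums of chains from \cite{SPIDER}. Lemma~\ref{lem:sel} extends the device of smoothing a maximum with decreasing offsets \cite{GN} from linear forms to arbitrary finite families of subspaces. The use of expanders as samplers is classical \cite{HLW}, and our upper bounds simply combine it with standard estimators. The new ingredients are Lemmas~\ref{lem:sel} and~\ref{lem:block} and the two chains that learn the span of the batches.

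\section{Conclusions}\label{sec:con}
In the dimension-free worst case, and in the accuracy ranges of Theorems~\ref{th:var} and~\ref{th:ms}, a mini-batch taken from $K$ stored partitions is worth $\min\{K,N_b\}$ samples. No step-size rule, momentum term or gradient estimator based on batch averages improves on this. The option of redefining the partition in \cite{KMY} is therefore necessary for a worst-case gain from mini-batching in these ranges, and $N_b$ suitable partitions are enough to obtain the full gain. It remains open how large the dimension must be for the loss to occur, and whether Theorem~\ref{th:ms} holds with a threshold polynomial in $N$ or for $Kr<\sqrt N$.

\end{document}
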